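# A Short Convergence Proof for Off-Policy Value Iteration on Linear Periodic Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—** This paper gives a short proof of convergence for the value iteration (VI) algorithm of Pang and Jiang, which learns optimal controllers for continuous-time linear $T$-periodic systems. The key observation is that the algorithm integrates a perturbed Riccati equation whose dimension does not depend on the number $N$ of harmonics. We consider stabilizable and detectable systems with $C^1$ coefficients, a uniformly conditioned final fit, and explicit Runge–Kutta or exact integration with step $h$. The learned gain is shown to converge uniformly as the horizon and $N$ grow and $h$ shrinks, provided that $2Nh\le T$ and that the Fourier truncation error is small relative to the conditioning of the data. The last condition replaces the original excitation assumption, which cannot hold for all $N$ when the sampling interval is fixed. This fact also proves the original statement verbatim, although vacuously. An example shows that, under the new condition, the restriction on $h$ cannot be omitted.

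## I. Introduction

Adaptive dynamic programming (ADP) computes optimal controllers from measured trajectories. Its VI form is attractive because no stabilizing controller is needed at the start. For time-invariant linear systems, Bian and Jiang [2] showed that the data determine a linear map which can replace the model in the Riccati equation; see [3] for a recent account. Pang and Jiang [1] extended this approach to continuous-time linear periodic systems. Their algorithm integrates a differential equation for Fourier coefficients and then fits a trigonometric polynomial to the result. Their main result, [1, Theorem 2], asserts that the fit converges uniformly to the optimal solution.

The proof in [1], the only one known to us, works with the Fourier coefficients. It differentiates the truncation errors, compares two differential equations whose dimension grows with $N$, and excludes finite escape times. It also uses a three-case convergence theorem for the periodic Riccati equation (PRE). We avoid these steps by noting that the coefficient vector is always a fixed linear image of one $n\times n$ symmetric matrix. It then suffices to study a small perturbation of the PRE and to bound the final fit.

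The statement itself needs care. Its excitation assumption contradicts Bessel's inequality for large $N$, so it is true for a degenerate reason (Theorem 2). To obtain a result about actual runs of the algorithm, we prove convergence under a weaker excitation condition that can be met (Theorem 1). The other assumptions of [1] are kept, and the step size is required to satisfy $2Nh\le T$. For explicit Runge–Kutta methods, the thresholds on the horizon, on $N$ and on $h$ are otherwise independent of each other. In the argument of [1], by contrast, $N$ is chosen after the horizon and $h$ after both, an order in which $2Nh\le T$ is no restriction.

Several ingredients are borrowed. The view of data-driven VI as a Riccati flow, and the use of stability to absorb its errors, come from the time-invariant theory [2], [4]. The monotone limit in Lemma 3 is classical and also appears in [1]; exponential estimates for the model-based PRE can be found in [5]. Restarting a finite-time error estimate near an attractor is standard in numerical dynamics [6]. Lemma 5(a) is a standard least squares bound, cf. [7]. The comparison with a bounded polynomial in Lemma 5(b) follows a classical device from the theory of orthogonal polynomials [8].

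Section II collects preliminaries, Section III proves the two theorems, Section IV gives the example, and Section V concludes.

**Notations:** $|\cdot|$ is the Euclidean or Frobenius norm, $\dagger$ is the Moore–Penrose inverse, and $\sigma_{\min}$ is the least singular value. The space $\mathbb S^n$ of symmetric matrices is identified isometrically with $\mathbb R^{n(n+1)/2}$, and $\tilde x$ is the vector representing $xx^\top$. Other matrices are identified with their stacked columns. For a $T$-periodic function, $\|\cdot\|_\infty$ is the supremum norm and $\|\cdot\|_2$ is the root mean square over a period. The letter $c$ denotes constants that may depend on the system, the cost and the constant $\alpha$ below, but not on $N,h,s_f,\bar L$ or $\delta$.

## II. Problem Formulation and Preliminaries

The system and the cost are

$$\dot x=A(t)x+B(t)u,\tag{1}$$

$$\int_{t_0}^\infty\big(|C(t)x|^2+u^\top R(t)u\big)\,dt,\tag{2}$$

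with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. All four coefficients are continuous and $T$-periodic, and $R$ is positive definite and piecewise continuously differentiable. Assumptions 1–4 are numbered as in [1].

**Assumption 1.** $(A,B)$ is stabilizable and $(A,C)$ is detectable.

For $X\in\mathbb S^n$ and $y=(H,K)\in\mathbb S^n\times\mathbb R^{m\times n}$, put

$$Y(t)X=\big(A^\top X+XA,\ R^{-1}B^\top X\big),\qquad \mathcal R(t,y)=H+C^\top C-K^\top RK.$$

We regard $Y(t)$ as a matrix acting on $X$. The PRE is

$$-\dot P(s)=f(s,P(s)),\qquad f(s,X):=\mathcal R(s,Y(s)X).\tag{3}$$

We use two classical facts about it.

**Lemma 1** ([9, Theorems 6.5 and 6.12], [10, Section 6.1]).

(a) Under Assumption 1, (3) has exactly one $T$-periodic positive semidefinite solution $P^*$. The feedback $u=-K^*x$, with $K^*=R^{-1}B^\top P^*$, is exponentially stabilizing and has cost $x(t_0)^\top P^*(t_0)x(t_0)$.

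(b) The solution $P_\sigma$ of (3) with $P_\sigma(\sigma)=0$ exists on $(-\infty,\sigma]$, and $\xi^\top P_\sigma(s)\xi$ is the minimal cost over $[s,\sigma]$ from $x(s)=\xi$.

The function to be learned is $y^*=(H^*,K^*):=YP^*$.

Let $\omega=2\pi/T$ and

$$F_N(t)=[1,\cos\omega t,\sin\omega t,\dots,\cos N\omega t,\sin N\omega t]^\top,$$

so that $|F_N(t)|=\sqrt{N+1}$. Write $\mathcal T_N$ for the span of its entries and $S_Ng$ for the $N$th Fourier partial sum of $g$. If $g$ is periodic and Lipschitz, its complex Fourier coefficients satisfy $\sum j^2|g_j|^2<\infty$. The Parseval and Cauchy–Schwarz relations then give

$$\|g-S_Ng\|_2=o(N^{-1}),\qquad \|g-S_Ng\|_\infty=o(N^{-1/2}).\tag{4}$$

## III. Convergence of Value Iteration Based Adaptive Dynamic Programming

We first recall Algorithm 1 of [1]. Fix a sampling interval $\Delta t>0$. For each $N$, a trajectory $(x,u_0)$ of (1) is recorded on each of $M$ intervals $I_j$ of length $\Delta t$. The input $u_0$ is measurable and essentially bounded, and the data may depend on $N$. Put

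$$z=\begin{bmatrix}\tilde x\\ x\otimes 2Ru_0\end{bmatrix},\qquad Z(t)=F_N(t)^\top\otimes I,$$

where the identity has the dimension of $z$. The $j$th row of the matrix $\Theta$ is $\int_{I_j}z^\top Z\,dt$, and the $j$th row of $\Gamma$ is the increment of $\tilde x^\top$ over $I_j$. Up to the order of the columns, these are the data matrices of [1]. Since $\frac{d}{dt}x^\top Xx=z^\top Y(t)X$ for every $X\in\mathbb S^n$,

$$\text{the $j$th row of }\Gamma\text{ equals }\int_{I_j}z^\top Y\,dt.\tag{5}$$

The algorithm integrates

$$-\dot w(s)=\Theta^\dagger\Gamma\,\mathcal R\big(s,Z(s)w(s)\big),\qquad w(s_f)=0,\tag{6}$$

backward on the grid $s_k=kh$, $0\le k\le L$, where $Lh=s_f$. Call the computed values $w_k$, and put $\hat y_k=Z(s_k)w_k$. Unless stated otherwise, the method is either a fixed explicit Runge–Kutta method whose weights sum to one, such as Euler's, or exact integration. Remark 2 treats other methods.

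Next, $\bar L$ is chosen with $s_{\bar L}>T$ and $2N+1<\bar L<\lfloor L/2\rfloor$. For a sequence $d=(d_k)_{k=0}^{\bar L}$, let $\Pi d$ be its componentwise least squares fit from $\mathcal T_N$ at the nodes $s_k$. The output is

$$\bar y=(\bar H,\bar K)=\Pi\hat y.$$

Let $\mathcal U$ be the matrix with rows $F_N(s_k)^\top$, $0\le k\le\bar L$. The remaining assumptions of [1] are as follows.

**Assumption 2.** $\Theta^\top\Theta\ge\alpha_0MI$ and $|x|\le\beta$, with $\alpha_0>0$ and $\beta$ independent of $N$.

**Assumption 3.** $A$ and $B$ are continuously differentiable.

**Assumption 4.** $\mathcal U^\top\mathcal U\ge\alpha\bar LI$, with a fixed $\alpha>0$.

In [1] the two matrix inequalities are imposed for all sufficiently large $M$ and $\bar L$. Only the values used by the algorithm matter here. Under Assumption 3, both $Y$ and $y^*$ are Lipschitz, so (4) applies to them.

In place of Assumption 2 we use the following condition.

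**Assumption 2′.** For all large $N$, $\Theta$ has full column rank, and $N\kappa_N\rho_N\to0$, where

$$\kappa_N=\frac{\big(\sum_j\int_{I_j}|z|^2dt\big)^{1/2}}{\sigma_{\min}(\Theta)},\qquad \rho_N=\|Y-S_NY\|_2 .$$

**Remark 1.** If the inputs are bounded uniformly in $N$, as is tacit in the proof of [1, Lemma 5], Assumption 2 makes $\kappa_N$ bounded. By (4), Assumptions 2 and 3 then imply Assumption 2′. If $A$ and $R^{-1}B^\top$ are trigonometric polynomials, as in the pendulum example of [1], then $\rho_N=0$ for large $N$, and Assumption 2′ asks only for full column rank.

The proof has three steps. Lemma 2 turns (6) into a small perturbation of (3). Lemmas 3 and 4 show that its numerical solution follows $P^*$, however long the horizon is. Lemma 5 shows that the fit preserves this accuracy.

Define

$$\hat Y(t)=Z(t)\Theta^\dagger\Gamma,\qquad \eta_N=\|\hat Y-Y\|_\infty,$$

and let $X_k$ be obtained by applying the same numerical method to

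$$-\dot X(s)=\hat f(s,X(s)):=\mathcal R\big(s,\hat Y(s)X(s)\big),\qquad X(s_f)=0.\tag{7}$$

**Lemma 2.** We have $\hat y_k=\hat Y(s_k)X_k$. Under Assumptions 2′ and 3, $\eta_N=o(N^{-1/2})$.

*Proof.* At $w=\Theta^\dagger\Gamma X$, the right side of (6) is $\Theta^\dagger\Gamma\hat f(s,X)$. Hence the linear map $\Theta^\dagger\Gamma$ sends solutions of (7) to solutions of (6), and Runge–Kutta stages to Runge–Kutta stages. Thus $w_k=\Theta^\dagger\Gamma X_k$, which is the first claim.

Write $S_NY(t)=Z(t)\Xi$ with a constant matrix $\Xi$. By (5), the $j$th row of $E=\Gamma-\Theta\Xi$ is $\int_{I_j}z^\top(Y-S_NY)\,dt$. The Cauchy–Schwarz inequality gives

$$|E|^2\le(\Delta t+T)\,\rho_N^2\sum_j\int_{I_j}|z|^2dt.$$

Since $\Theta^\dagger\Theta=I$, we have $\hat Y-S_NY=Z\Theta^\dagger E$. Therefore

$$\eta_N\le\|Y-S_NY\|_\infty+\sqrt{(N+1)(\Delta t+T)}\;\kappa_N\rho_N=o(N^{-1/2}).\qquad\blacksquare$$

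**Lemma 3.** Under Assumption 1 there are $r\in(0,1]$ and $b>0$ with the following property. Call $(\sigma,G)\in\mathbb R\times\mathbb S^n$ *admissible* if $G=0$ or $|G-P^*(\sigma)|\le r$. For an admissible pair, the solution of (3) with $P(\sigma)=G$ exists on $(-\infty,\sigma]$ and satisfies $|P|\le b$. Moreover, $|P(s)-P^*(s)|\to0$ as $\sigma-s\to\infty$, uniformly over admissible pairs.

*Proof.* See Appendix A. $\blacksquare$

**Lemma 4.** Under Assumption 1, for each $\delta\in(0,r]$ there are $\bar s_f,\bar h,\bar\eta>0$ with the following property. If $s_f>\bar s_f$, $h<\bar h$ and $\eta_N<\bar\eta$, then all $X_k$ are defined, and $D_k=X_k-P^*(s_k)$ satisfies

$$|D_k|\le\delta\quad(0\le k\le L/2),\qquad |D_{k-1}-D_k|\le c\,\delta h\quad(1\le k\le L/2).$$

*Proof.* See Appendix B. $\blacksquare$

**Lemma 5.** Let Assumption 4 hold, let $s_{\bar L}>T$, and suppose that $|d_k|\le\delta$ for $0\le k\le\bar L$.

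(a) $\|\Pi d\|_\infty\le c\sqrt N\,\delta$.

(b) If also $|d_{k-1}-d_k|\le\delta h$ for $1\le k\le \bar L$, and $2Nh\le T$, then $\|\Pi d\|_\infty\le c\,\delta$.

*Proof.* See Appendix C. $\blacksquare$

The main result now follows.

**Theorem 1.** Under Assumptions 1, 2′, 3 and 4, for every $\epsilon>0$ there are $\bar s_f,\bar N,\bar h>0$ such that

$$\|\bar H-H^*\|_\infty<\epsilon,\qquad\|\bar K-K^*\|_\infty<\epsilon\tag{8}$$

whenever $s_f>\bar s_f$, $N>\bar N$, $0<h<\bar h$ and $2Nh\le T$.

*Proof.* Let $\delta\in(0,r]$, take $\bar s_f,\bar h,\bar\eta$ from Lemma 4, and take $N$ so large that $\eta_N<\bar\eta$. By Lemma 2, $\hat y_k=S_Ny^*(s_k)+e_k+d_k$, where

$$e_k=(y^*-S_Ny^*)(s_k)+(\hat Y-Y)(s_k)X_k,\qquad d_k=Y(s_k)D_k.$$

The fit is linear and reproduces $\mathcal T_N$, so

$$\bar y-y^*=(S_Ny^*-y^*)+\Pi e+\Pi d.$$

For $k\le\bar L$, Lemma 4 gives $|X_k|\le c$. Since $Y$ is Lipschitz, it also gives $|d_k|\le c\delta$ and $|d_{k-1}-d_k|\le c\delta h$. Applying Lemma 5(a) to $e$ and Lemma 5(b) to $d$ yields

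$$\|\bar y-y^*\|_\infty\le c\sqrt N\big(\|y^*-S_Ny^*\|_\infty+\eta_N\big)+c\,\delta.$$

Choose $\delta$ so that the last term is below $\epsilon/2$. The other term depends only on $N$, and it tends to zero by (4) and Lemma 2. This determines $\bar N$. $\blacksquare$

**Remark 2.** Any other convergent numerical method may be used if $\bar h$ is allowed to depend on $N$ and $s_f$, as it does in the argument of [1]. Indeed, apply Theorem 1 to exact integration with tolerance $\epsilon/2$. For fixed $N>\bar N$ and $s_f>\bar s_f$, the solution $w$ of (6) exists on $[0,s_f]$. By Lemma 5(a), replacing $w(s_k)$ by $w_k$ changes $\bar y$ by at most $cN\max_k|w_k-w(s_k)|$, which tends to zero with $h$.

**Remark 3.** Assumption 4 holds automatically, with $\alpha=1/16$, if $8\pi Nh\le T$. See the end of Appendix C.

It remains to treat the statement exactly as printed in [1], with no condition linking $h$ to $N$ and no uniform bound on the inputs.

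**Theorem 2** ([1, Theorem 2]). Under Assumptions 1–4, for every $\epsilon>0$ there are $\bar s_f,\bar N,\bar h>0$ such that (8) holds whenever $s_f>\bar s_f$, $N>\bar N$ and $0<h<\bar h$, for any numerical method.

*Proof.* Each row of $\Theta$ contains the $2N+1$ entries of $\theta_j=\int_{I_j}x_1^2F_N\,dt$. For a unit vector $a$, we have $\int_{I_j}(a^\top F_N)^2dt\le\Delta t+T$. The Cauchy–Schwarz inequality then gives $|\theta_j|^2\le\beta^4\Delta t(\Delta t+T)$. Summing the corresponding diagonal entries of $\Theta^\top\Theta\ge\alpha_0MI$, we obtain

$$(2N+1)\alpha_0\le\frac1M\sum_j|\theta_j|^2\le\beta^4\Delta t(\Delta t+T).$$

Take $\bar N=\beta^4\Delta t(\Delta t+T)/\alpha_0$. No data with $N>\bar N$ satisfy Assumption 2, so the assertion holds vacuously. $\blacksquare$

Thus the content of the convergence claim lies in Theorem 1, whose proof makes no use of this degeneracy.

## IV. An Example

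This section is not needed for the proofs above. It shows that Assumption 2′ can be satisfied, and that Theorem 1 becomes false if $2Nh\le T$ is deleted.

Take $n=m=1$, $T=2\pi$, $A=-1$, $B=0$, $R=1$ and $C=\sqrt Q$. Here $Q$ is a positive continuous periodic function with $\sup_N\|S_NQ\|_\infty=\infty$; such functions exist [11, Chapter II]. Assumptions 1 and 3 hold.

Record $x=e^{-t}$ on $I_j=[j,j+1]$, $0\le j\le4N+1$. Use $u_0=0$ on the first $2N+1$ intervals and $u_0=e^{-t}$ on the others. The map

$$q\mapsto\int_0^1e^{-2t}q(\cdot+t)\,dt$$

is a bijection of $\mathcal T_N$, since its Fourier multipliers are nonzero. Also, a member of $\mathcal T_N$ that vanishes at $2N+1$ consecutive integers is zero. So if $\Theta w=0$, the first $2N+1$ rows force the $H$-component of $Zw$ to vanish, and the other rows then force the $K$-component to vanish. Hence $\Theta$ has full column rank. As $\rho_N=0$, Assumption 2′ holds and $\hat Y=Y$.

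Fix any rational $h\in(0,1/2)$. Euler's method for (7) reads $X_{k-1}=(1-2h)X_k+hQ(s_k)$. The continuous periodic function

$$g(s)=h\sum_{i\ge1}(1-2h)^{i-1}Q(s+ih)$$

satisfies $g(s-h)=(1-2h)g(s)+hQ(s)$. This identity has two consequences:

$$X_k=g(s_k)-(1-2h)^{L-k}g(s_f),\qquad h\|S_NQ\|_\infty\le2\|S_Ng\|_\infty.$$

Now fix $N$, take $\bar L=\lfloor L/3\rfloor$, and let $L\to\infty$. By Weyl's theorem, the nodes $s_k$ are equidistributed modulo $2\pi$. Therefore $\mathcal U^\top\mathcal U/\bar L\to\operatorname{diag}(1,\frac12,\dots,\frac12)$, and Assumption 4 eventually holds with $\alpha=1/4$. For the same reason, $\bar H\to-2S_Ng$ uniformly. But $\|S_Ng\|_\infty$ is unbounded in $N$. Whatever thresholds are proposed, there are thus runs with $h<\bar h$, $N>\bar N$ and $s_f>\bar s_f$ for which $\|\bar H-H^*\|_\infty$ is arbitrarily large.

## V. Conclusion

The VI algorithm of [1] integrates a perturbed Riccati equation of fixed dimension. Under Assumptions 1, 2′, 3 and 4 and the condition $2Nh\le T$, its convergence follows from the attraction of the periodic solution and a bound on the final fit. We have not addressed the design of experiments satisfying Assumption 2′ when the coefficients have infinitely many harmonics.

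## Appendix

### A. Proof of Lemma 3

Let $G=0$. By Lemma 1,

$$0\le P_\sigma(s)\le P_{\sigma'}(s)\le P^*(s)\qquad(s\le\sigma\le\sigma').$$

So $P_\sigma$ is uniformly bounded and has a pointwise limit as $\sigma\to\infty$. By bounded convergence, the limit satisfies the integral form of (3). It is periodic because $P_{\sigma+T}(s+T)=P_\sigma(s)$, and hence it equals $P^*$. Dini's theorem, applied to $\operatorname{tr}(P^*-P_\sigma)$, makes the convergence uniform on $[0,T]$. Shifting by multiples of $T$ makes it uniform as $\sigma-s\to\infty$.

Now let $|G-P^*(\sigma)|\le r$. With $A_*=A-BK^*$, the difference $D=P-P^*$ satisfies

$$-\dot D=A_*^\top D+DA_*-DBR^{-1}B^\top D.$$

The transition matrix of $A_*$ obeys $|\Phi(t,s)|^2\le ae^{-2\nu(t-s)}$ for $t\ge s$, with some $a\ge1$ and $\nu>0$. Choose $c_0>\|BR^{-1}B^\top\|_\infty$. Variation of constants gives

$$|D(s)|\le ae^{-2\nu(\sigma-s)}r+ac_0\int_s^\sigma e^{-2\nu(t-s)}|D(t)|^2dt.$$

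As long as $ac_0|D|\le\nu$, Gronwall's inequality yields $|D(s)|\le are^{-\nu(\sigma-s)}$. If $r\le1$ is chosen with $a^2c_0r<\nu$, this bound therefore persists for all $s\le\sigma$. $\blacksquare$

### B. Proof of Lemma 4

Let $\lambda\ge1$ be a Lipschitz constant of $f(s,\cdot)$ on $\{|X|\le b+1\}$, valid for all $s$.

*One step.* For bounded $X$ and $\eta_N\le 1$, the function $\hat f$ is bounded and $\hat f-f=O(\eta_N)$, uniformly in $s$. Suppose $|X_k|\le b+1$ and $h$ is small. Then $(X_{k-1}-X_k)/h$ is a combination, with fixed weights of sum one, of values of $\hat f$ at points within $O(h)$ of $(s_k,X_k)$. For exact integration it is an average of such values. Since $f$ is uniformly continuous for bounded $X$, this quotient equals $f(s_k,X_k)+o(1)$ as $(h,\eta_N)\to0$, uniformly in $s_k$ and $X_k$.

Likewise, a solution $P$ of (3) bounded by $b$ has difference quotient $f(s_k,P(s_k))+o(1)$. Hence $V_k=X_k-P(s_k)$ satisfies

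$$|V_{k-1}-V_k|\le h\big(\lambda|V_k|+\mu\big)\qquad\text{if }|V_k|\le1,\tag{9}$$

where $\mu$ depends only on $(h,\eta_N)$ and tends to zero with them.

*Restarting.* By Lemma 3 there is $\tau>0$ such that every solution with admissible final data is within $\delta/2$ of $P^*$ when $\sigma-s\ge\tau$. Put $\bar s_f=2\tau+2$, and choose $\bar h\le1$ and $\bar\eta$ so small that

$$(\mu/\lambda)\,e^{\lambda\bar s_f}\le\delta/2.$$

Let $p=\lceil\tau/h\rceil$, so that $\tau\le ph\le\bar s_f/2$.

Suppose that $(s_j,X_j)$ is admissible, and let $P$ be the solution of (3) through it. Then $V_j=0$, and induction on (9) gives

$$|V_k|\le\frac\mu\lambda\big((1+\lambda h)^{j-k}-1\big)\le\frac\delta2\qquad\text{for }\max(0,j-2p)\le k\le j.$$

It follows that $|D_k|\le\delta$ for $\max(0,j-2p)\le k\le j-p$. In particular, if $j\ge p$, then $(s_{j-p},X_{j-p})$ is again admissible.

Start from $X_L=0$ and take $j=L,L-p,L-2p,\dots$ in turn. We obtain $|D_k|\le\delta$ for $0\le k\le L-p$. This range includes all $k\le L/2$, because $s_f>2ph$. Finally, (9) with $P=P^*$ gives $|D_{k-1}-D_k|\le2\lambda\delta h$ in the same range. $\blacksquare$

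### C. Proof of Lemma 5

It suffices to treat scalar sequences. Let $J=[0,(\bar L+1)h)$, and let $\langle\cdot,\cdot\rangle_J$ and $\|\cdot\|_J$ be the $L^2$ inner product and norm on $J$, normalized by its length. For a sequence or function $v$, let $v^\flat$ be the step function equal to $v_k$, or $v(s_k)$, on $[s_k,s_{k+1})$. Then $(\Pi d)^\flat$ is the orthogonal projection of $d^\flat$ onto $\{q^\flat:q\in\mathcal T_N\}$.

For $q=a^\top F_N$, Assumption 4 gives $\|q^\flat\|_J^2\ge\alpha|a|^2/2$. Hence

$$\|q\|_2\le c\|q^\flat\|_J,\qquad\|q\|_\infty\le c\sqrt N\,\|q^\flat\|_J.\tag{10}$$

Part (a) follows, since $\|(\Pi d)^\flat\|_J\le\|d^\flat\|_J\le\delta$.

For part (b), we use

$$\tfrac12\|\varphi\|_2^2\le\|\varphi\|_J^2\le2\|\varphi\|_2^2,\qquad\|v-v^\flat\|_J\le h\|v'\|_J.\tag{11}$$

The first relation holds for periodic $\varphi$ because $J$ is longer than a period. The second holds for smooth $v$ by the Cauchy–Schwarz inequality on each cell.

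*Folding the data.* Let $g(t)$ be the average of $d^\flat$ over the points of $J$ congruent to $t$ modulo $T$. Then $g$ is periodic, $|g|\le\delta$, and

$$\langle d^\flat,\varphi\rangle_J=\langle g,\varphi\rangle_J\qquad\text{for every continuous periodic }\varphi.\tag{12}$$

The number of points being averaged is constant on each of at most two subintervals of $[0,T)$. On each of them, $g$ is an average of translates of $d^\flat$, so its variation there is at most $\delta(T+h)$. Counting the two jumps, the variation of $g$ over a period is at most $c\delta$. Integration by parts gives $|g_j|\le c\delta/|j|$ for its Fourier coefficients with $j\ne0$.

Let

$$v(t)=\sum_{|j|\le N}\Big(1-\frac{|j|}{N+1}\Big)g_je^{\mathrm ij\omega t}$$

be the Fejér mean of $g$. The coefficients of $g-v$ are at most $c\delta\min(1/N,1/|j|)$. The positivity of the Fejér kernel and Parseval's identity give

$$\|v\|_\infty\le\delta,\qquad\|g-v\|_2\le c\delta/\sqrt N,\qquad\|v'\|_2\le c\delta\sqrt N.$$

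Since $h\le T/(2N)$, (11) now implies $\|g-v^\flat\|_J\le c\delta/\sqrt N$.

*Comparing the fit with $v$.* Put $q=\Pi d-v\in\mathcal T_N$. Averaging over $[s,s+h]$ multiplies the $j$th harmonic by a factor of modulus $|\sin\theta/\theta|$, where $\theta=\pi jh/T$. This modulus is at least $2/\pi$ for $|j|\le N$, because $2Nh\le T$. So there is $\tilde q\in\mathcal T_N$ with

$$\frac1h\int_s^{s+h}\tilde q\,dt=q(s),\qquad\|\tilde q\|_2\le\frac\pi2\|q\|_2.$$

Using the projection property, the definition of $\tilde q$, and (12) in turn, we get

$$\|q^\flat\|_J^2=\langle d^\flat-v^\flat,q^\flat\rangle_J=\langle d^\flat-v^\flat,\tilde q\rangle_J=\langle g-v^\flat,\tilde q\rangle_J\le\frac{c\delta}{\sqrt N}\,\|q\|_2.$$

By (10), $\|q^\flat\|_J\le c\delta/\sqrt N$, and then $\|q\|_\infty\le c\delta$. Thus $\|\Pi d\|_\infty\le\|v\|_\infty+\|q\|_\infty\le c\delta$. $\blacksquare$

To verify Remark 3, let $q=a^\top F_N$ and $8\pi Nh\le T$. Then $h\|q'\|_2\le\|q\|_2/4$, and (11) gives

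$$\|q^\flat\|_J\ge\Big(\frac1{\sqrt2}-\frac{\sqrt2}4\Big)\|q\|_2\ge\frac{|a|}4.$$

This implies Assumption 4 with $\alpha=1/16$.
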